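\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\var{\mathop{\rm var}\nolimits}
\def\tN{\tilde N}

\begin{document}

\title{When Does Smoothing Help in the Poisson\\ Compound Decision Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robbins' estimator of a vector of bounded Poisson means has the optimal rate of regret. Yet in simulations it is much improved by the adjustments of Brown, Greenshtein and Ritov, who corrupt the data by Poisson noise, Rao-Blackwellize, and impose monotonicity. We ask at which sample sizes these adjustments matter when the bound $b$ on the means is large. Robbins' estimator needs about $b^2$ observations to improve on the naive estimator in the worst case, and monotonicity alone does not change this. An infinitesimal corruption before the monotonicity step lowers the requirement to $b$, up to logarithms. A suitable positive corruption lowers it to $\sqrt b$, which is optimal among all estimators. For $n=b^\alpha$ we find the exact exponent of the worst-case regret of each procedure. The gains in the exponent end at $n=b^3$.
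\end{abstract}

\section{Introduction}

We study the estimation of $\Lambda_1,\dots,\Lambda_M$ under the loss $\sum(\hat\lambda_i-\Lambda_i)^2$. The $\Lambda_i$ are drawn independently from an unknown $G$ on $[0,b]$, and we observe $Y_i\sim Po(\Lambda_i)$. Following the theoretical section of Brown, Greenshtein and Ritov (2013), hereafter BGR, we let the sample size $M$ be Poisson with mean $n$. The counts $N(y)=\#\{i:Y_i=y\}$ are then independent Poisson variables with means $m(y)=nP(y)$, where $P$ is the marginal law of $Y$. The Bayes rule and its estimator due to Robbins (1956) are
\begin{equation}\label{bayes}
\delta(y)=\frac{(y+1)m(y+1)}{m(y)},\qquad
\hat\delta_0(y)=\frac{(y+1)N(y+1)}{N(y)} .
\end{equation}
The function $\delta$ is nondecreasing with values in $[0,b]$. Write $\|f\|^2=\sum_yN(y)f(y)^2$. The regret of a rule $\hat\delta$, that is, its total risk less that of $\delta$, and its worst-case regret are
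$$\rho(G,\hat\delta)=E\|\hat\delta-\delta\|^2,\qquad R(\hat\delta)=\sup_{G}\rho(G,\hat\delta).$$
The naive estimator $\hat\lambda_i=Y_i$ has $R=nb$.

For fixed $b$, BGR showed that $\hat\delta_0$ has regret of order $(\log n/\log\log n)^2$, and Polyanskiy and Wu (2021) showed that this rate is minimax. In practice $\hat\delta_0$ is poor, and repairs go back to Maritz (1969) and van Houwelingen (1977). BGR proposed a family $\Delta_h$ of adjusted estimators, where $h$ is the mean of an artificial Poisson noise and $\Delta_0$ is the isotonic regression of $\hat\delta_0$. They noticed that the limit $\Delta_{0+}$ of $\Delta_h$ as $h\downarrow0$ differs from $\Delta_0$.

\medskip\noindent{\bf Example 1:} BGR simulated 30 means evenly spread over $[0,20]$, for which the naive risk is 300. They report the risk 3190 for $\hat\delta_0$, 867 for $\Delta_0$, and 244 for $\Delta_h$ with $h=0.01$. With this $h$, most corrupted samples are identical to the original sample.
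\medskip

Asymptotics with fixed $b$ cannot explain such numbers. We therefore let $b$ grow and ask two questions. How large must $n$ be before each procedure is useful, and before the adjustments stop mattering? Does the discontinuity at $h=0$ change the order of the regret? Table \ref{tab} gives the answers. For example, when $n=b^2$ the worst-case regret is $b^3$ for $\Delta_0$, about $b^{2.5}$ for $\Delta_{0+}$, and about $b^{2.4}$ for the best $h$.

\begin{table}[h]
\caption{Worst-case regret when $n=b^\alpha$, $\alpha>1/2$, and the order of $n$ beyond which it is $o(nb)$.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Procedure & $\lim\log R/\log b$ & Threshold\\\hline
$\hat\delta_0$ and $\Delta_0$ & $\min\{\alpha+2,\,3\}$ & $b^2$\\
$\Delta_{0+}$ & $\max\{2,\,\min\{(\alpha+3)/2,\,3\}\}$ & $b$, up to $\log^2b$\\
$\Delta_h$, best $h$ & $\min\{(3\alpha+6)/5,\,3\}$ & $\sqrt b$\\
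Any estimator & at least $3/2$ & at least $\sqrt b$\\\hline
\end{tabular}
\end{center}
\end{table}

The closest work concerns other estimators, and we quote it on the scale of total regret. Jana, Polyanskiy, Teh and Wu (2023) proved a bound of order $b^3(\log n/\log\log n)^2$ for a monotone empirical risk minimizer. Brick, Han, Mart\'{\i}nez Le\'on and Shen (2026) showed that the factor $b^3$ is necessary for that estimator when $n=b^\alpha$ with $\alpha>3$. They also showed that a rule based on a fitted prior attains $b^{3/2}$ up to logarithms. Shen and Wu (2022) separated Robbins' estimator from the nonparametric MLE for heavy-tailed priors. Our main range is $n<b^3$, which contains five of the six configurations simulated by BGR. In this range we know of no earlier bound below $b^3$ for an isotonized Robbins rule, and of no bound for $\Delta_h$, $h>0$, with explicit dependence on $b$.

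Section 2 recalls the adjustments. Sections 3, 4 and 5 treat $h=0$, $h=0+$ and large $h$, respectively. Section 6 contains lower bounds, and Section 7 assembles the main theorem. Throughout, $b$ exceeds an absolute constant, $n\ge2$, and $c,C$ are positive absolute constants. We exclude the point mass at 0, for which all our rules have zero regret.

\section{The three adjustments}

Let $D=\{y:N(y)>0\}$ and $T=\sum_iY_i$. The rules are needed only on $D$.

\subsection{Steps 1 and 2}

For $h>0$ let $\xi\sim Po(h)$ have probability function $\pi$, extended by zero to the negative integers. Put $\tN(z)=\sum_xN(x)\pi(z-x)$. The first step estimates the Bayes rule for the corrupted observation $Z=Y+\xi$, and the second averages over the corruption:
$$\hat\delta_{h,1}(z)=\frac{(z+1)\tN(z+1)}{\tN(z)}-h,\qquad
\hat\delta_{h,2}(y)=\sum_z\pi(z-y)\hat\delta_{h,1}(z).$$
Since $j\pi(j)=h\pi(j-1)$,
\begin{equation}\label{A}
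A(z):=(z+1)\tN(z+1)-h\tN(z)=\sum_x xN(x)\pi(z+1-x).
\end{equation}
Therefore
\begin{equation}\label{mass}
N(y)\hat\delta_{h,2}(y)=\sum_{z\ge y}A(z)w(y|z),\qquad w(y|z)=\frac{N(y)\pi(z-y)}{\tN(z)} .
\end{equation}
The weights $w(\cdot|z)$ sum to one. So $\hat\delta_{h,2}\ge0$ and $\sum N\hat\delta_{h,2}\le T$.

\subsection{Step 3}

The rule $\Delta_h$ is the isotonic regression of $\hat\delta_{h,2}$ on $D$ with weights $N$. We use the following properties of the isotonic regression $\Delta$ of a function $f$; see Robertson, Wright and Dykstra (1988, Chapter 1).
\begin{itemize}
\item[(I1)] $\|\Delta-\delta\|^2\le\sum N(f-\delta)(\Delta-\delta)$. In particular, $\|\Delta-\delta\|\le\|f-\delta\|$.
\item[(I2)] $\sum_{x\le y}N\Delta\le\sum_{x\le y}Nf$, with equality when $y$ is the largest point of a level set of $\Delta$.
\item[(I3)] $\Delta(\min D)=\min_{y\in D}\sum_{x\le y}Nf/\sum_{x\le y}N$.
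\end{itemize}
Isotonic regression preserves nonnegativity and the weighted total. Hence, for every $h$,
\begin{equation}\label{dom}
\|\Delta_h-\delta\|^2\le2T^2+2Mb^2 .
\end{equation}

\subsection{The limit $h\downarrow0$}

For $y\in D$ let $y^+$ and $y^-$ be the next and the previous points of $D$. As $h\downarrow0$, the mass $xN(x)$ in \eqref{A} concentrates at $z=x-1$, and $w(\cdot|x-1)$ concentrates at $x^-$. Thus, as BGR observed, $\hat\delta_{h,2}$ tends to
$$\hat\delta_{0+}(y)=y^+N(y^+)/N(y),\qquad \hat\delta_{0+}(\max D)=0 .$$
Its isotonic regression is $\Delta_{0+}$. By \eqref{dom} and dominated convergence, $\rho(G,\Delta_h)\to\rho(G,\Delta_{0+})$.

\subsection{Elementary bounds}

For $X\sim Po(\mu)$ we have
\begin{equation}\label{inv}
E\Bigl[\frac1X;X>0\Bigr]\le\min\Bigl(\mu,\frac2\mu\Bigr),\qquad
E\Bigl[\frac{(X-\mu)^2}X;X>0\Bigr]\le4\min(1,\mu).
\end{equation}
These follow from $1/X\le2/(X+1)$ and $\mu Ef(X+1)=EXf(X)$, and for small $\mu$ from bounding the integrands by $X$. With $\tau=\sqrt{1+h}$, Fourier inversion gives
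\begin{equation}\label{pi}
\pi_*:=\max_j\pi(j)\le C/\tau,\qquad \max_j|\pi(j+1)-\pi(j)|\le C/\tau^2 .
\end{equation}

\begin{lemma}\label{lem1}
Let $G$ be supported on $[0,2b]$, and let $u(y)=E[(\Lambda-y)^2|Y=y]$. Then $E[1+Y/b;Y>8b]\le9e^{-4b}$, and
$$\sum_y\sqrt{P(y)}\,\bigl(1+y+u(y)\bigr)\le Cb^{3/2}.$$
\end{lemma}

\begin{proof}
For $y>8b$ we have $1+y/b\le9e^{y-8b}$, and $Ee^Y\le e^{4b}$. This gives the first claim. By the Cauchy--Schwarz and Jensen inequalities, the square of the sum is at most
$$C\sum_y(1+y/b)^{-2}\cdot E\bigl[(1+Y/b)^2\{(1+Y)^2+(Y-\Lambda)^4\}\bigr]\le Cb\cdot b^2. \qedhere$$
\end{proof}

\section{Monotonicity without corruption}

Robbins' rule discards the mass $xN(x)$ whenever $N(x-1)=0$. Isotonic regression preserves the total, so it cannot restore what was discarded.

\begin{theorem}\label{th1}
If $n\le e^b$, then $R(\hat\delta_0)$ and $R(\Delta_0)$ lie between $cb^2\min(n,b)$ and $Cb^2\min(n,b)$. Also $R(\Delta_{0+})\le Cb^2\min(n,b)$.
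\end{theorem}

\begin{proof}
We omit the argument $y$ where convenient. By \eqref{bayes}, independence and \eqref{inv},
$$\rho(G,\hat\delta_0)=\sum_yE\Bigl[\frac{(y+1)\delta m+\delta^2(N-m)^2}{N};N>0\Bigr]\le Cb^2\sum_y\Bigl(1+\frac yb\Bigr)\min(1,m).$$
The last sum is at most $2n$, and by Lemma \ref{lem1} it is at most $Cb$. Next,
$$E\|\hat\delta_{0+}-\hat\delta_0\|^2\le\sum_yE[(y+1)^2N(y+1)^2;N(y)=0]=\sum_y\{(y+1)\delta m+\delta^2m^2\}e^{-m},$$
which has the same bound. The upper bounds now follow from (I1).

By (I1) it suffices to prove the lower bound for $\Delta_0$. Let $k=\min(n,b)$. Let $G$ spread mass $k/n$ uniformly over $[0,b]$ and put the rest at 0. Then $m(y)\le1$ for $y\ge1$, and $\sum\delta m=kb/2$. Since $\sum N\Delta_0=\sum_{y\in D}(y+1)N(y+1)$,
$$E\sum_yN(\delta-\Delta_0)=\sum_y\delta me^{-m}\ge e^{-1}(kb/2-1).$$
The term $y=0$ on the left is at most $\delta(0)m(0)=m(1)\le1$. The terms $y\ge1$ therefore total at least $kb/10$. As $\sum_{y\ge1}m(y)\le k$, Cauchy--Schwarz gives $(kb/10)^2\le k\rho(G,\Delta_0)$.
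\end{proof}

\section{Infinitesimal corruption}

The rule $\hat\delta_{0+}$ passes the mass across each gap. Its errors then telescope, and the monotonicity step removes most of them.

\begin{theorem}\label{th2}
If $n\le b^3$, then $cb^2\le R(\Delta_{0+})\le C(\sqrt{nb^3}+b^2)\log b$.
\end{theorem}

\begin{proof}
Put $t=50\log b$ and $s(y)=\delta(y)-y$, so that $s^2\le u$. Define
$$a(y)=\min\{m(y),\sqrt{tm(y)}\},\qquad f(y)=y\{m(y)-a(y)\}.$$
Note that $f(y)>0$ only if $m(y)>t$. Let $\mathcal E$ be the event that
\begin{itemize}
\item $m-a\le N\le2m+t$ at every $y$,
\item $N(y)>0$ whenever $m(y)\ge t/2$, and
\item $N(y)=0$ for $y>8b$.
\end{itemize}
For a given $y\le8b$, each inequality fails with probability at most $e^{-t/2}$. With Lemma \ref{lem1} this gives $P(\mathcal E^c)\le Cb^{-24}$. By \eqref{dom} and Cauchy--Schwarz, $\mathcal E^c$ contributes $O(1)$ to the regret. We now work on $\mathcal E$.

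Let $S(y)=yN(y)-f(y)\ge0$. Set $S(y^+)=f(y^+)=0$ at $y=\max D$, and $\delta(y^-)=0$ at $y=\min D$. For $y\in D$,
$$N(y)\{\hat\delta_{0+}(y)-\delta(y)\}=S(y^+)-S(y)+N(y)g(y),$$
where $N(y)g(y)=f(y^+)-f(y)-s(y)N(y)$. Insert this in (I1) and sum the $S$ terms by parts. Since $\Delta_{0+}$ is nonnegative and nondecreasing, its increments contribute a nonpositive amount. Bounding $\sum Ng(\Delta_{0+}-\delta)$ by half the sum of the squared norms, we get
\begin{equation}\label{key}
\|\Delta_{0+}-\delta\|^2\le\|g\|^2+2\sum_{y\in D}S(y)\{\delta(y)-\delta(y^-)\}.
\end{equation}
This is the usual subgradient bound for a projection, as in Oymak and Hassibi (2016) and Bellec (2018). What is special here is the choice of $S$.

{\it The first term.} If $y+1\notin D$, then $f(y+1)=0$. Hence $f(y^+)=f(y+1)+f(y^+)1(y^+>y+1)$. By \eqref{bayes},
$$f(y+1)-f(y)=s(y)m(y)-\{(y+1)a(y+1)-ya(y)\}.$$
The ratio $a(y+1)/a(y)$ lies between 1 and $m(y+1)/m(y)$. So $(y+1)a(y+1)/a(y)$ lies between $y+1$ and $\delta(y)$, and
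$$|Ng|\le(1+|s|)(|N-m|+a)+f(y^+)1(y^+>y+1).$$
By \eqref{inv}, the first summand contributes at most $Ct\sum(1+s^2)\min(1,m)$ to the expectation of $\|g\|^2$.

If the second summand is nonzero, put $x=y^+-1$. Then $N(x)=0$ and $m(x+1)>t>2m(x)$. Thus $\delta(x)>2(x+1)$, and $f(x+1)\le\delta(x)m(x)\le2s(x)m(x)$. These terms contribute at most $C\sum s^2m^2e^{-m}\le C\sum s^2\min(1,m)$. Since $\min(1,m)\le\sqrt m$, Lemma \ref{lem1} gives
$$E[\|g\|^2;\mathcal E]\le Ct\sqrt{nb^3}.$$

{\it The second term.} We have $S(0)=0$. If $y\ge1$ and $y-1\notin D$, then $ym(y)=\delta(y-1)m(y-1)\le bt/2$, and so $S(y)\le2ym(y)+yt\le9bt$. The increments of $\delta$ total at most $b$. These $y$ therefore contribute at most $9b^2t$ to the sum in \eqref{key}.

For the other $y$ use $S(y)\le y(|N-m|+a)$. The expectation of this bound is at most $2\sqrt t\,y\sqrt{m(y)}$. Summing by parts and using \eqref{bayes},
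\begin{align*}
\sum_{y\ge1}y\sqrt{m(y)}\{\delta(y)-\delta(y-1)\}
&=\sum_{y\ge0}\sqrt{m(y)}\Bigl[y+s(y)\bigl\{y-\sqrt{(y+1)\delta(y)}\bigr\}\Bigr]\\
&\le\sum_{y\ge0}\sqrt{m(y)}\,\{y+1+s(y)^2\}\le C\sqrt{nb^3}.
\end{align*}
The first inequality holds because the geometric mean lies between $y+1$ and $\delta(y)$. This proves the upper bound.

For the lower bound let $G$ have mass $1/n$ at $b$ and the rest at 0. With probability at least $c$, the sample consists of at least one zero and exactly one other value $y\in[b/2,5b/4]$. The two points of $D$ are then pooled, and $\Delta_{0+}(y)=y/(N(0)+1)\le5b/8$, while $\delta(y)=b$.
\end{proof}

\section{Corruption with a large parameter}

We first bound the cost of corruption when $G$ is known. Let $d_h(z)=E(\Lambda|Z=z)$.

\begin{lemma}\label{lem2}
For $h\ge1$, $E\{d_h(Z)-\delta(Y)\}^2\le C(h+\log b)$.
\end{lemma}

\begin{proof}
Let $B(t)$ be the Bayes risk when the corruption parameter is $t$, and let $Q_t$ be the law of $Z$ in that case. Since $\delta(Y)=E(\Lambda|Y,Z)$, the left side equals $B(h)-B(0)$. We have $B(t)=E\Lambda^2-\sum_zQ_t(z)d_t(z)^2$. Both $F=Q_t$ and $F=Q_td_t$ satisfy $\partial_tF(z)=F(z-1)-F(z)$. Termwise differentiation, justified by $0\le d_t\le b$, gives
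$$B'(t)=\sum_zQ_t(z)J(z)^2,\qquad J(z)=d_t(z+1)-d_t(z).$$
See Guo, Shamai and Verd\'u (2008) for related identities.

Put $\Theta=\Lambda+t$ and $V=(\Theta-Z)^2/(Z+1)$, and write $E_z$ for expectation given $Z=z$. The posterior of $\Theta$ at $z+1$ is the size-biased posterior at $z$. Hence $J(z)=\var_z(\Theta)/E_z\Theta$.

If $E_z\Theta\ge(z+1)/2$, then $J(z)\le2E_zV$. Otherwise Jensen's inequality gives $z+1\le4+4E_zV$. In that case $\Theta\le2(z+1)+V$ and Cauchy--Schwarz yield
$$J(z)^2\le\frac{(E_z\Theta^2)^2}{(E_z\Theta)^2}\le\frac{E_z\Theta^3}{E_z\Theta}\le\frac Ct(1+E_zV^3).$$
Given $\Theta$, we have $E(Z-\Theta)^{12}\le C(1+\Theta)^6$ and $E(Z+1)^{-6}\le C(1+\Theta)^{-6}$. So $EV^3\le C$, and $B'(t)\le C(1+1/t)$. Integrate this over $[b^{-2},h]$, and use $B'\le b^2$ on $(0,b^{-2})$.
\end{proof}

\begin{theorem}\label{th3}
If $n\le b^3$ and $4\log b\le h\le b$, then
$$R(\Delta_h)\le R(\hat\delta_{h,2})\le C\bigl(nh+b^3h^{-3/2}\bigr).$$
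\end{theorem}

\begin{proof}
The first inequality is (I1). Write $d=d_h$. Separating the term $x=z+1$ in \eqref{A} gives
$$\hat\delta_{h,1}(z)=\bar d(z)+\frac{e^{-h}(z+1)N(z+1)}{\tN(z)},\qquad
\bar d(z)=\sum_{x\le z}w(x|z)\frac{hx}{z+1-x}.$$
By \eqref{mass}, the second part adds to $\hat\delta_{h,2}$ a function $\psi\ge0$ with $\sum N\psi\le e^{-h}T$. Hence $E\|\psi\|^2\le e^{-2h}ET^2\le C$. Jensen's inequality and Lemma \ref{lem2} now give
\begin{equation}\label{split}
\rho(G,\hat\delta_{h,2})\le Cnh+C\sum_zE\bigl[\tN(z)\{\bar d(z)-d(z)\}^2\bigr].
\end{equation}

Fix $z$, and put
$$\mu=E\tN(z),\qquad \phi(x)=\frac{hx}{z+1-x}-d(z),\qquad v(z)=E[\phi(Y)^2|Z=z].$$
The summand in \eqref{split} is the expectation of $X^2/\tN(z)$, read as 0 if $\tN(z)=0$, where $X=\sum_{x\le z}N(x)\pi(z-x)\phi(x)$. By Cauchy--Schwarz,
$$X^2/\tN(z)\le U:=\sum_{x\le z}N(x)\pi(z-x)\phi(x)^2,\qquad EU=\mu v(z).$$
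Also $\var X\le\pi_*\mu v(z)$ and $\var\tN(z)\le\pi_*\mu$. By \eqref{bayes} and \eqref{A}, $EA(z)=\mu d(z)$, so $EX=-e^{-h}\delta(z)m(z)$. As $\mu\ge e^{-h}m(z)$, we get $(EX)^2/\mu\le b^2e^{-h}m(z)$. The sum of the last bound over $z$ is at most $b$.

The identity $EXf(X)=\mu Ef(X+1)$, applied to each Poisson count in turn, gives
$$E[N(x);\tN(z)<\mu/2]\le m(x)P(\tN(z)<\mu/2).$$
By Chebyshev's inequality, then, $E[U;\tN(z)<\mu/2]\le4\pi_*v(z)$. On the complementary event we bound $X^2/\tN(z)$ by $2X^2/\mu$. Together with the bound $EU$, this shows that the sum in \eqref{split} is at most
\begin{equation}\label{minv}
2b+6\sum_z\min\{\pi_*,\mu(z)\}\,v(z).
\end{equation}

It remains to bound $v(z)$. Let $\Theta=\Lambda+h\le2b$ and $u_h(z)=E[(\Theta-z)^2|Z=z]$. Given $\Theta$ and $Z=z$, the noise $\xi$ is binomial $B(z,p)$ with $p=h/\Theta$, and
$$\frac{hY}{\xi+1}-\Lambda=\frac{\Theta(zp-\xi)-\Lambda}{\xi+1}.$$
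Conditionally, $E(\xi-zp)^4\le C(1+zp)^2$ and $E(\xi+1)^{-4}\le C(1+zp)^{-4}$. So the displayed variable has conditional second moment at most $C\Theta^2/(1+zp)$. This is at most $Cb^2/h$ if $z\ge\Theta/2$, and at most $C(\Theta-z)^2$ otherwise. Since $\var(\Lambda|Z=z)\le u_h(z)$, we obtain
$$v(z)\le C\{b^2/h+u_h(z)\}.$$
Apply Lemma \ref{lem1} to the law of $\Theta$, and use \eqref{pi}. We get
$$\sum_z\min\{\pi_*,\mu(z)\}\le Cbh^{-1/2},\qquad
\sum_z\sqrt{\pi_*\mu(z)}\,u_h(z)\le C\sqrt{nb^3}\,h^{-1/4}.$$
The quantity $\sqrt{nb^3}\,h^{-1/4}$ is the geometric mean of $nh$ and $b^3h^{-3/2}$. Substitution in \eqref{minv} completes the proof.
\end{proof}

The two terms balance at
$$h^*=(b^3/n)^{2/5},\qquad nh^*=n^{3/5}b^{6/5}.$$
Per observation this is the rate $n^{-2/5}$, familiar from kernel estimation of a Lipschitz score (Wibisono, Wu and Yang, 2024).

\section{Lower bounds}

Theorem \ref{th3} makes no use of the monotonicity step, which might conceivably give a better rate for some other $h$. We show that it does not.

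\subsection{Too much corruption}

\begin{proposition}\label{p1}
There is an absolute constant $C_0$ such that $R(\Delta_h)\ge cnh_1$ whenever $n\ge C_0$ and $C_0\le h_1\le\min(h,b^2)$.
\end{proposition}

\begin{proof}
Let $G$ have equal masses at 0 and at $\lambda=\sqrt{h_1}/4$. Then $\delta(0)\le1$. With probability at least $1/2$ we have $M\le2n$, $N(0)\ge n/4$, and at least $n/4$ observations in $[\lambda/2,2\lambda]$. Work on this event.

For $h\le z\le h+\sqrt h$ we have $\pi(z)\ge c\pi_*$ and $\tN(z)\le M\pi_*$, so $w(0|z)\ge c$. For $1\le x\le2\lambda\le\sqrt h/2$, the sum of $\pi(z+1-x)$ over these $z$ is at least $P(h\le\xi\le h+\sqrt h/2)\ge c$. By \eqref{A} and \eqref{mass}, $N(0)\hat\delta_{h,2}(0)\ge cn\lambda$. As $\hat\delta_{h,2}\ge0$, (I3) gives $\Delta_h(0)\ge c\lambda$. The zeros alone thus contribute $cn\lambda^2$ to the regret.
\end{proof}

\subsection{Too little corruption}

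For a flat prior, the cumulative sums of the errors of $\hat\delta_{h,2}$ resemble smoothed white noise, not a random walk. The convex minorant of such noise touches it only at exceptionally low points. These are far apart, so $\Delta_h$ has long flat pieces.

\begin{proposition}\label{p2}
Fix $0<\gamma<1/10$ and $K<\infty$. Let $n\le b^K$ and $h,\bar m,L>0$. Put $\nu=\bar m\tau$ and $\eta^2=b^{1-\gamma}\nu^{-1/2}$, where $\tau=\sqrt{1+h}$. Suppose that
$$b^{1/2+\gamma}\le L\le b/2,\qquad \bar mL\le n,\qquad \nu\ge b^\gamma,\qquad \eta^2\ge\tau^2b^\gamma .$$
Let $G$ spread mass $\bar mL/n$ uniformly over $[b-L,b]$ and put the rest at 0. Then, for $b\ge b_0(\gamma,K)$,
$$\rho(G,\Delta_h)\ge c\,\bar mL\,b^{1-2\gamma}\nu^{-1/2}.$$
\end{proposition}

\begin{proof}
It suffices to consider a sequence of admissible parameters with $b\to\infty$, and we may pass to subsequences. So assume that $\eta/\tau=b^{\theta+o(1)}$, where $\gamma/2\le\theta\le1/2$. Call a quantity negligible if it is smaller than every power of $b$. Put
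$$W=\eta b^\gamma,\qquad r=\tau\log^2b,\qquad \sigma_0=\bar m/\sqrt\nu,\qquad \beta=\log b/\sqrt\nu .$$
Then $r\ll\eta\ll W\ll L$, $h\le b$, $\bar m\ge b^{-1/2}$ and $\bar m\eta W=b\sigma_0$. The probability $P(|\xi-h|>r/2)$ is negligible.

Let $J$ be the middle half of $[b-L,b]$, and let $J'$ be the middle half of $J$. For $y\ge1$, $m(y)/\bar m$ is the probability that a Gamma$(y+1)$ variable lies in $[b-L,b]$. Hence $m(y)-\bar m$ and $\delta(y)-y-1$ are negligible on $J$.

{\it Concentration.} Suppose that $q$ is supported on $J$, $|q|\le Q$ and $\sum|q|\le CQ\tau$. Bernstein's inequality gives $|\sum q(x)(N(x)-\bar m)|\le Q\sqrt\nu\log b$, except with negligible probability. We apply this with \eqref{pi}, noting that $\sum_j|\pi(j+1)-\pi(j)|=2\pi_*$. We obtain an event $\mathcal E$ of probability $1-o(1)$ on which the following hold.
\begin{itemize}
\item[(E1)] $M+T\le nb^2$. In particular, counts outside $J$ contribute negligibly to the sums in (E3).
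\item[(E2)] Every interval in $J$ of length $l\ge\eta/2$ contains between $\bar ml/2$ and $2\bar ml$ observations.
\item[(E3)] For $y\in J'$ and $|z-y-h|\le r+2$,
\begin{gather*}
|\tN(z)-\bar m|\le C\bar m\beta,\qquad |\tN(z+1)-\tN(z)|\le C\bar m\beta/\tau,\\
\Bigl|\sum_{x\le y}N(x)\pi(z-x)-\bar mP(\xi\ge z-y)\Bigr|\le C\bar m\beta .
\end{gather*}
\end{itemize}

{\it The cumulative sums.} Work on $\mathcal E$, and let $y\in J'$. Put $\omega_y(z)=\sum_{x\le y}w(x|z)$, with $\omega_y(z)=1$ for $z<\min D$. The ratio $\pi(z-x')/\pi(z-x)$ increases in $z$ for $x'>x$, so $\omega_y$ is nonincreasing. We have $\sum_z(z-h)\tN(z)\omega_y(z)=\sum_{x\le y}xN(x)$. Hence \eqref{mass} and the first form of $A$ in \eqref{A} give
\begin{equation}\label{cusum}
H(y):=\sum_{x\le y}N(x)\{\hat\delta_{h,2}(x)-\delta(x)\}=\Phi(y)+\sum_{x\le y}\{x-\delta(x)\}N(x)-\sum_{z<\min D}A(z),
\end{equation}
where
$$\Phi(y)=\sum_{z\ge0}(z+1)\tN(z+1)\{\omega_y(z)-\omega_y(z+1)\}.$$

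Fix a window $I\subset J'$ of length $W$. Put $z_I=\min I+h$, which lies in $[b/2,2b]$, and take $y\in I$. Let $z_\pm=\lfloor y+h\pm r\rfloor$. By (E1) and (E3), $1-\omega_y(z_-)$ and $\omega_y(z_+)$ are negligible. As $z\tN(z)\le T+Mh$, we may restrict the sum defining $\Phi$ to $z_-\le z<z_+$. Replacing its factor $z+1$ by $z_I$ costs $O(\bar mW)$. Thus
$$\Phi(y)=z_I\Bigl[\bar m+\sum_{z_-\le z<z_+}\{\tN(z+1)-\bar m\}\{\omega_y(z)-\omega_y(z+1)\}\Bigr]+O(\bar mW).$$
By (E3), $\omega_y(z)=P(\xi\ge z-y)+O(\beta)$ in this range. Summation by parts shows that replacing $\omega_y(z)$ by $P(\xi\ge z-y)$ changes the inner sum by $O(\bar m\beta^2r/\tau)=o(\sigma_0)$. After this replacement the inner sum differs negligibly from
$$X(y)=\sum_{|j|\le2r}\kappa(j)\{N(y+1+j)-\bar m\}.$$
Here $\kappa$ is the probability function of the difference of two independent copies of $\xi$. By (E2), the middle term of \eqref{cusum} varies by $O(\bar mW)$ over $I$. We conclude that
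\begin{equation}\label{lin}
H(y)-H(y')=z_I\{X(y)-X(y')\}+O(b\sigma_0),\qquad y,y'\in I.
\end{equation}

{\it A consequence of accuracy.} Suppose that $\mathcal E$ holds and that $|\Delta_h-\delta|\le\eta$ on $I\cap D$. Let $I_1$ be the initial part of $I$ of length $6\eta$. By (E2), $I_1$ contains two points of $D$ at distance at least $4\eta$. The values of $\Delta_h$ at these points must differ. So $I_1$ contains the largest point $y_1$ of a level set of $\Delta_h$.

The function $\sum_{x\le y}N(\Delta_h-\delta)$ varies by at most $2\bar m\eta W=2b\sigma_0$ over $I$. By (I2) it is at most $H(y)$, with equality at $y_1$. Thus $H(y_1)\le H(y)+2b\sigma_0$ for all $y\in I$, and \eqref{lin} gives
\begin{equation}\label{mins}
\min_{I_1}X\le\min_IX+C\sigma_0 .
\end{equation}

{\it The event \eqref{mins} is unlikely.} The function $\kappa$ is symmetric and unimodal, $\kappa\le C/\tau$, and $\sum\kappa^2\asymp1/\tau$. Hence $\sigma^2:=\bar m\sum\kappa^2\asymp\sigma_0^2$, and the coefficients of $X(y)/\sigma$ are $O(\nu^{-1/2})$. Expanding the Poisson cumulant function, for each real $t$ we get
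$$\log E\exp\{t\sqrt{\log b}\,X(y)/\sigma\}=\{t^2/2+o(1)\}\log b .$$
By the G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this implies that for each $x>0$, uniformly in $y\in J'$,
$$P\bigl(X(y)\le-\sigma\sqrt{2x\log b}\bigr)=b^{-x+o(1)}.$$

The window $I$ contains $b^{\theta+\gamma+o(1)}$ points at which the values of $X$ are independent. So, with probability $1-o(1)$,
$$\min_IX\le-\sigma\sqrt{2(\theta+2\gamma/3)\log b}.$$
A grid in $I_1$ with spacing $\lceil\tau/\log^2b\rceil$ has $b^{\theta+o(1)}$ points. Every integer $y\in I_1$ is within $\tau/\log^2b$ of a grid point $y'$. By unimodality, the coefficients of $X(y)-X(y')$ have absolute sum at most $C/\log^2b$. Its variance is then at most $C\sigma^2/\log^2b$, and by Bernstein's inequality $P(|X(y)-X(y')|>\sigma)$ is negligible. A union bound shows that, with probability $1-o(1)$,
$$\min_{I_1}X\ge-\sigma\sqrt{2(\theta+\gamma/3)\log b}-\sigma .$$
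For large $b$ the last two displays are incompatible with \eqref{mins}.

{\it Conclusion.} With probability $1-o(1)$, uniformly in $I$, the event $\mathcal E$ holds and $|\Delta_h(y)-\delta(y)|>\eta$ for some $y\in I\cap D$. Since $\Delta_h$ is monotone and $\delta(x)=x+1+o(1)$, the error exceeds $\eta/3$ at all points of $D$ in one of the intervals $[y,y+\eta/2]$ and $[y-\eta/2,y]$. By (E2), that interval contributes at least $c\bar m\eta^3$ to $\|\Delta_h-\delta\|^2$. There are at least $cL/W$ disjoint windows in $J'$, and each observation is counted for at most two of them. Hence $\rho(G,\Delta_h)\ge c\bar m\eta^3L/W$, which is the claim.
\end{proof}

\subsection{Arbitrary estimators}

Shen and Wu (2022) obtain lower bounds of the following type, with logarithmic losses, for moment classes. We also use atoms on the square-root scale, and we include the short proof because the threshold requires a bound without logarithms.

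\begin{proposition}\label{p3}
Every estimator of $\Lambda_1,\dots,\Lambda_M$ has worst-case regret at least $cb\min(n,\sqrt b)$.
\end{proposition}

\begin{proof}
Let $k=\lfloor\sqrt b/202\rfloor$ and $p=\min(1,n/k)$. Let $G$ have mass $p/n$ at each of the points
$$\lambda_j=b/2+\{101(j-1)+\iota_j\}\sqrt b,\qquad j=1,\dots,k,$$
and the rest at 0. The $\iota_j$ are independent and uniform on $\{0,1\}$.

Given $G$, estimate $\Lambda$ by the atom nearest to $Y$. The error is at most $2|Y-\Lambda|1(|Y-\Lambda|\ge50\sqrt b)$, and it vanishes when $\Lambda=0$. Since $E(Y-\Lambda)^4\le4b^2$, the total Bayes risk is at most $0.0064\,kpb$.

Now suppose that $G$ is unknown, but reveal the index $j$ of the atom behind each observation. With probability at least $p/e$, atom $j$ yields exactly one observation, which carries all the information about $\iota_j$. Let $P_0,P_1$ be its two possible laws. The mean squared error for this observation is at least
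$$\frac b2\sum_y\frac{P_0(y)P_1(y)}{P_0(y)+P_1(y)}\ge\frac b8\Bigl(\sum_y\sqrt{P_0(y)P_1(y)}\Bigr)^2\ge\frac b8e^{-1/2}.$$
The total risk, averaged over the $\iota_j$, is therefore at least $0.027\,kpb$. Finally, $kp=\min(k,n)$.
\end{proof}

\section{Asymptotics for the adjusted estimators}

We can now prove the statements of Table \ref{tab}. Below, $h$ is nonrandom but may depend on $n$ and $b$.

\begin{theorem}\label{main}
Let $b\to\infty$.

(a) If $n=b^\alpha$ with $\alpha>1/2$ fixed, then
\begin{align*}
R(\hat\delta_0)\asymp R(\Delta_0)&\asymp b^{\min\{\alpha+2,\,3\}},\\
R(\Delta_{0+})&=b^{\max\{2,\,\min\{(\alpha+3)/2,\,3\}\}+o(1)},\\
\inf_{h\ge0}R(\Delta_h)&=b^{\min\{(3\alpha+6)/5,\,3\}+o(1)} .
\end{align*}

(b) Let $2\le n=n(b)\le b^3$. The worst-case regret is $o(nb)$
\begin{itemize}
\item for $\hat\delta_0$, and for $\Delta_0$, if and only if $n/b^2\to\infty$;
\item for $\Delta_{0+}$ if $n/(b\log^2b)\to\infty$, and only if $n/b\to\infty$;
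\item for $\Delta_h$ with $h=\max(h^*,4\log b)$ if $n/\sqrt b\to\infty$.
\end{itemize}
No estimator has worst-case regret $o(nb)$ unless $n/\sqrt b\to\infty$.
\end{theorem}

\begin{proof}
Part (b) follows from Theorems \ref{th1}--\ref{th3} and Proposition \ref{p3}. Note that $h^*/b=(\sqrt b/n)^{2/5}$.

The first line of (a) is Theorem \ref{th1}. The upper bounds in the other two lines follow from Theorem \ref{th1} when $\alpha\ge3$. When $\alpha<3$ they follow from Theorem \ref{th2} and from Theorem \ref{th3} with $h=h^*$. We turn to the lower bounds, with $\gamma>0$ small in terms of $\alpha$.

For $\Delta_{0+}$ and $\alpha\le1$, use Theorem \ref{th2}. For $\alpha>1$, apply Proposition \ref{p2} with $L=b/2$, $\bar m=\min(n/b,b^{2-5\gamma})$ and $0<h\le1$. The prior does not depend on $h$, and the bound is uniform in $h$. Letting $h\downarrow0$ gives
$$R(\Delta_{0+})\ge cb^{-2\gamma}\min\bigl(\sqrt{nb^3},\,b^{3-5\gamma/2}\bigr).$$
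Now let $\gamma\downarrow0$.

For the last line, first let $\alpha<3$. Theorem \ref{th1} covers $h=0$. If $1+h\ge h^*b^{-3\gamma}$, Proposition \ref{p1} with $h_1=h^*b^{-3\gamma}/2$ gives $R(\Delta_h)\ge cnh^*b^{-3\gamma}$. For the remaining $h>0$ take
$$\bar m=\max(2n/b,\,b^\gamma/\tau),\qquad L=n/\bar m=\min(b/2,\,n\tau b^{-\gamma}).$$
Then $L\ge b^{1/2+\gamma}$. Since $\tau^2\le h^*$ and $n\sqrt{h^*}/b=(b/h^*)^2$, we have $b^\gamma\le\nu\le2(b/h^*)^2$. Hence $\eta^2\ge h^*b^{-\gamma}/\sqrt2\ge\tau^2b^\gamma$. Proposition \ref{p2} applies and gives $R(\Delta_h)\ge cnh^*b^{-2\gamma}$. Again let $\gamma\downarrow0$.

If $\alpha\ge3$, make the same choices with $n'=b^{\alpha'}$, $\alpha'<3$, in place of $n$. This is allowed because Proposition \ref{p2} requires only $\bar mL\le n$, and the bound of Proposition \ref{p1} increases with $n$. Then let $\alpha'\uparrow3$.
\end{proof}

\noindent{\bf Remarks:}
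\begin{enumerate}
\item The discontinuity at $h=0$ changes the order of the regret. For $1\le\alpha<3$ we have $R(\Delta_0)/R(\Delta_{0+})=b^{(3-\alpha)/2+o(1)}$. Example 1 has $b<n<b^2$, so it falls between the thresholds of the two rules. This agreement is only qualitative, since the example has a small, fixed vector of means.

\item Both ingredients of $\Delta_{0+}$ are needed. Theorem \ref{th1} shows this for the corruption. To see it for monotonicity, let $G$ be uniform on $[0,b]$ and $n\ge b$. For $b/4\le y\le b/2$, the fluctuation of $N(y+1)$ on $\{N(y+1)\ge1\}$ contributes at least $cy^2m(y+1)E[1/N(y);N(y)>0]\ge cb^2$ to $\rho(G,\hat\delta_{0+})$. So $R(\hat\delta_{0+})\ge cb^3$. In contrast, for $1/2<\alpha<3$ and $h=h^*$, the monotonicity step does not improve the exponent.

\item The adjusted estimator becomes useful at the smallest possible order of $n$. It is not minimax beyond that point, since its exponent exceeds $3/2$ for every $\alpha>1/2$. Rules based on a fitted prior attain the exponent $3/2$ (Brick et al., 2026).

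\item We have not determined the factors $b^{o(1)}$ in part (a). Nor have we treated a value of $h$ chosen by the cross-validation method of BGR, to which the lower bounds for nonrandom $h$ do not directly apply.
\end{enumerate}

\section*{References}
\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Bellec, P.C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. {\it Ann. Statist.} {\bf 46}, 745--780.
\item Brick, X., Han, Y., Mart\'{\i}nez Le\'on, U. and Shen, Y. (2026). Poisson empirical Bayes via Stein's unbiased risk estimation. arXiv:2612.48985.
\item Brown, L.D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision problem revisited. {\it J. Amer. Statist. Assoc.} {\bf 108}, 741--749. arXiv:1006.4582.
\item Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.
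\item Guo, D., Shamai, S. and Verd\'u, S. (2008). Mutual information and conditional mean estimation in Poisson channels. {\it IEEE Trans. Inform. Theory} {\bf 54}, 1837--1849.
\item Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. arXiv:2307.02070.
\item Maritz, J.S. (1969). Empirical Bayes estimation for the Poisson distribution. {\it Biometrika} {\bf 56}, 349--359.
\item Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. {\it Found. Comput. Math.} {\bf 16}, 965--1029.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp.} {\bf 1}, 157--163.
\item Robertson, T., Wright, F.T. and Dykstra, R.L. (1988). {\it Order Restricted Statistical Inference}. Wiley, New York.
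\item Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.
\item van Houwelingen, J.C. (1977). Monotonizing empirical Bayes estimators for a class of discrete distributions with monotone likelihood ratio. {\it Statist. Neerlandica} {\bf 31}, 95--104.
\item Wibisono, A., Wu, Y. and Yang, K.Y. (2024). Optimal score estimation via empirical Bayes smoothing. {\it Proc. 37th Conference on Learning Theory}.
\end{list}

\end{document}
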